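# The Optimal Large-Catalog Hit Ratio of Edge Caching With Time-Driven Overhearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache serving one user can drop an item after use and recover it from a broadcast channel before it is needed again. Quan, Eryilmaz and Shroff found the best timer policy of this kind for ON-OFF demands and uncoded Poisson broadcasts. We determine how much more the same memory and bandwidth can deliver. The broadcast may use any schedule and any code that do not depend on the requests, and the cache may store arbitrary functions of what it has received. We prove an upper bound on the hit ratio for every finite catalog. A coded carousel approaches this bound when each demand type contains many sufficiently long items, even under a hard memory limit. In such large catalogs, the greatest possible gain over the timer policy with optimized Poisson rates is a factor between 1.47 and $e/(e-1)<1.59$. Coding across items can reduce the bandwidth needed for a vanishing miss ratio by an unbounded factor.

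**Index Terms:** edge caching, overhearing, coded broadcast, converse bounds

## I. Introduction

A user who has just consumed an item is unlikely to want it again soon. Quan, Eryilmaz and Shroff [1] model this by a fixed OFF period after each request, followed by an exponential ON period that ends in the next request. Their caches free the space during the OFF period and refill it by overhearing. In their *time-driven* setting, the base station broadcasts without observing demand, so one stream serves any number of users. This paper finds the large-catalog limit of what such a stream can achieve.

### A. Challenge: Broadcasting to Caches in Unknown States

The policy $\boldsymbol\pi^T$ of [1] is optimal among time-to-live (TTL) policies when each item is broadcast in the clear at Poisson times. The same bandwidth could carry periodic transmissions, fragments or nonlinear mixtures of items. A cache could also keep items only because they help it decode others.

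Bounding all these options is difficult because a packet's value depends on what the receiver holds. That side information is unknown to the sender, changes with every request, and is itself built from earlier packets.

### B. Solution: Coded Refresh and Delayed Eviction

We refresh groups of items periodically with parity packets. Shortly before a refresh, the cache stops evicting the items it has just served. It uses them to decode the whole group, and then keeps the items it will need soonest. Our main result is that no other code does better.

- We compute the hit ratio $h^\star$ that this scheme approaches when each demand type contains many sufficiently long items (see Section III).
- We prove that no scheme with a demand-independent broadcast exceeds $h^\star$, for any finite catalog with heterogeneous item parameters (see Section IV).
- For statistically identical items, let $\mu$ be the cache size as a fraction of the catalog, and $L$ the bandwidth divided by one user's request rate. We determine exactly when $h^\star=1$. As the ON periods become negligible, $h^\star\to\min\{1,\sqrt{\mu^2+2\mu L}\}$ (see Section IV).
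- With the best Poisson rates, $\boldsymbol\pi^T$ achieves at least $(1-1/e)h^\star$ minus twice the largest item popularity. It can fall below $0.68h^\star$. Uncoded broadcasts, under any schedule, can need arbitrarily many times the optimal bandwidth for a vanishing miss ratio (see Section V).

### C. Related Works

The closest work is [1]. Its idealized bound $h^{\rm upper}$ and the hazard-rate bounds of [2], [3] allow items to be fetched at will, so they do not reflect bandwidth. Periodic broadcast with client prefetching goes back to broadcast disks [4], [5]. Coded broadcast schedules were used against packet loss in [6].

Coded caching [7] and its online version [8] let transmissions depend on the requests. The exact tradeoff in [9] assumes uncoded placement. Blind index coding [10] considers a sender that knows only the statistics of the side information, which is fixed in advance rather than managed by a cache.

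We borrow two ideas. Using maximum distance separable (MDS) codes to complete different receivers' side information is due to Birk and Kol [11]. Lemma 4 is a continuous-time form of the entropy argument behind priority encoding [12] and the sliding-window inequality [13]; see also the harmonic broadcasting bound [14]. The new ingredient of the converse is a family of random test times, together with a coupling, that makes this argument tight for a causal cache.

## II. Model Description

### A. Individual Demand Dynamics

There are $N$ items whose contents $W_1,\dots,W_N$ are independent uniform $F$-bit strings. Lengths and entropies are measured in units of $F$ bits.

After a request, item $i$ is OFF for a known time $s_i\in[0,\infty)$. It then *wakes up* and stays ON until its next request, which arrives at rate $\beta_i\in(0,\infty)$. These processes are stationary and independent of each other and of the contents. Define

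$$\nu_i=\frac1{s_i+1/\beta_i},\qquad \Lambda=\sum_i\nu_i,\qquad p_i=\frac{\nu_i}{\Lambda}.$$

At a fixed time, the item has been ON for time $x$ with density $\nu_ie^{-\beta_ix}$. It is OFF and will wake up after time $z\in(0,s_i)$ with density $\nu_i$. We omit $i$ when discussing one item. Caches do not affect the broadcast, so it suffices to study one of them.

### B. Broadcast and Caching Schemes

A public random seed is independent of contents and demands. It determines a locally finite set of packet times, the packet lengths, and the function of $W=(W_1,\dots,W_N)$ carried by each packet. As in [1], transmission is instantaneous. Let $X_{[t,t')}$ denote the packets sent in $[t,t')$.

Let $Z_t$ be the cache content just before time $t$. Its length $|Z_t|$, and the function of $W$ that it represents, are predictable from the seed and the requests before $t$. Given the seed and the requests, $Z_{t'}$ must be a function of $Z_t$, $X_{[t,t')}$ and the contents requested in $[t,t')$, for all $0\le t<t'$.

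A request for item $i$ at time $t$ is a *hit* if $Z_t$ determines $W_i$. A miss is served privately and does not count toward the broadcast bandwidth.

### C. Hit Ratio Maximization

A scheme has cache size $b>0$ and bandwidth $\gamma>0$ if

$$\limsup_{D\to\infty}\frac1D\int_0^D\mathbb E|Z_t|\,dt\le b,\qquad \limsup_{D\to\infty}\frac{\mathbb E|X_{[0,D)}|}{D}\le\gamma .$$

Its hit ratio is $h=1-\liminf_{D\to\infty}\mathbb E[\text{misses in }[0,D]]/(\Lambda D)$. The time-driven policies of [1] are schemes whose bandwidth is the sum of their Poisson rates.

## III. Edge Caching With a Coded Carousel

### A. Hit Ratios and Cache Occupancies

Fix a retention time $\tau$, a lookahead $c$ and a slack $\delta$, with $0\le\tau\le c\le s$, $\delta\ge0$ and $P=c+\delta>0$. An item is *refreshed* every $P$ time units, with a uniform random phase. Suppose for now that every refresh makes the item available. The *nominal rule* is as follows.

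1. At a refresh, keep the item exactly when it is ON or will wake up within time $c$.
2. After a request, retain the item until the next refresh if that refresh is within time $\tau$. Otherwise evict it.

Put $\xi=(1-e^{-\beta\delta})/\beta$ and

$$h=\frac{c+\xi}{P},\qquad r=\nu\Big(\frac h\beta+\frac{\tau^2+c^2}{2P}\Big),\qquad \lambda=\frac{\nu(s-\tau+\xi)}{P}.\tag{1}$$

**Lemma 1.** *The nominal rule has hit ratio $h$ and mean occupancy $r$. Just before a refresh, the item is absent with probability $\lambda P$.*

A cache therefore lacks about $G\lambda P$ members of a large group of $G$ such items. That many MDS parity packets restore the group, whichever members are missing. Thus $\lambda$ is the bandwidth per item.

### B. Achievable Hit Ratio

Call $(r,\lambda,h)$ a *basic triple* if it is given by (1), or equals $(0,0,0)$ (never cache) or $(1,0,1)$ (always cache). Let $\mathcal C_i$ be the convex hull of the basic triples of item $i$. Define

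$$h^\star(b,\gamma)=\sup\Big\{\sum_ip_ih_i:\ (r_i,\lambda_i,h_i)\in\mathcal C_i,\ \sum_ir_i\le b,\ \sum_i\lambda_i\le\gamma\Big\}.$$

The *$k$-fold catalog* has $k$ items with parameters $(s_i,\beta_i)$ for each $i$, all with independent contents and demands. By convexity, its value of $h^\star$ at $(kb,k\gamma)$ does not depend on $k$.

**Theorem 1.** *Fix $\varepsilon>0$. For all sufficiently large $F$ and $k$, the $k$-fold catalog admits a scheme with bandwidth $k\gamma$ and hit ratio at least $h^\star(b,\gamma)-\varepsilon$ that never stores more than $kb$ units.*

Lemma 1 and Theorem 1 are proved in Appendix A.

## IV. Optimality Among All Codes

### A. Structure of the Optimal Parameters

Give memory price 1, bandwidth price $a>0$ and misses price $R>0$. For each item, let $v=R-1/\beta$ and define a number $c=c(a,R)$ as follows.

If $\min\{v,s\}\le a$, put $c=\min\{v,s\}$, which may be negative. Otherwise, consider on $[a,\min\{v,s\}]$ the function

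$$Q(z)=\frac{(z-a)^2}{2}+\int_0^\infty\big((v-a)e^{-\beta x}-(v-z)\big)^+dx-a(s-z).\tag{2}$$

It is continuous and strictly increasing, and $Q(a)<0$. Let $c$ be the largest $z$ in the interval with $Q(z)\le0$.

**Lemma 2.** *Some basic triple satisfies $r+a\lambda+R\nu(1-h)=\nu(1/\beta+c)$. If $c\notin\{v,s\}$, one such triple is given by (1) with lookahead $c$,*

$$\tau=a,\qquad \delta=\frac1\beta\ln\frac{v-a}{v-c}.$$

The proof is in Appendix B. In this solution, all carousel items have the same retention time, equal to the price of bandwidth.

### B. Upper Bound

**Theorem 2.** *For every $N$ and $F$, every scheme of Section II with cache size $b$, bandwidth $\gamma$ and hit ratio $h$ satisfies*

$$b+a\gamma+R\Lambda(1-h)\ \ge\ \sum_i\nu_i\Big(\frac1{\beta_i}+c_i(a,R)\Big)\qquad\text{for all }a,R>0.\tag{3}$$

*The largest number $h$ satisfying (3) is $h^\star(b,\gamma)$.*

The proof is in Appendix C. Starting from an arbitrary moment, we test each item at a random later time. An item that passes must be explained by the initial cache content or by the intervening broadcast. We choose the test times so that failures cost at most $R$ times the miss rate, while the broadcast explains at most $a\gamma$ items on average.

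### C. Statistically Identical Items

Suppose that all items share $s>0$ and $\beta$. Write $\mu=b/N$, $L=\gamma/\Lambda$ and $\rho=1/(1+\beta s)$, the probability of being ON.

**Theorem 3.**

*(a) We have $h^\star=1$ if and only if*
$$\mu\ \ge\ \rho+(1-\rho)\big(\sqrt{1+L^2}-L\big).$$

*(b) For fixed $s,\mu,L$,*
$$\lim_{\beta\to\infty}h^\star=\min\big\{1,\sqrt{\mu^2+2\mu L}\big\}.$$

The proof is in Appendix D. The idealized bound of [1] reaches one at $\mu=\rho$. The second term in (a) is the exact extra memory that finite bandwidth requires in a large catalog.

## V. Comparison With Uncoded Broadcasts

### A. Poisson Broadcasts

Let $h^{\rm Poi}$ be the supremum of the hit ratio of $\boldsymbol\pi^T$ over Poisson rates $\lambda_i\ge0$ with $\sum_i\lambda_i\le\gamma$, at cache size $b$. We use these facts from [1, Theorems 1–3].

- For given rates, $\boldsymbol\pi^T$ is optimal among policies that serve each item by overhearing only, permanent caching, or a randomization of these. It is itself of this form. Randomization averages hit ratios and occupancies.
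- An overhearing-only policy that starts listening at time $x\in[0,s]$ before wake-up has
$$h=1-\frac{\beta e^{-\lambda x}}{\lambda+\beta},\qquad r=\nu\Big(\frac h\beta+x-\frac{1-e^{-\lambda x}}\lambda\Big).\tag{4}$$
- One that starts listening after wake-up has $h\le\lambda/\beta$.

**Theorem 4.**

*(a) For every catalog, $h^{\rm Poi}\ge(1-1/e)\,h^\star-2\max_ip_i$.*

*(b) For identical items with $\mu=1/3$, $L=4/3$ and fixed $s>0$, we have $h^\star\to1$ and $\limsup h^{\rm Poi}<0.68$ as $\beta\to\infty$, uniformly in $N$.*

The proof is in Appendix E. In $k$-fold catalogs, $\max_ip_i\to0$. The greatest factor by which $\boldsymbol\pi^T$ with its best rates can be improved in this limit therefore lies between 1.47 and $e/(e-1)$.

### B. Arbitrary Uncoded Schedules

**Theorem 5.** *Consider identical items with fixed $s>0,\beta,\mu,L$, and a sequence of schemes whose hit ratios tend to one. Suppose that each packet depends on only one item. Then, even with coded caches,*
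$$L\ \ge\ \frac{2(1-\mu)}{(1-\rho)^2}.$$

The proof is in Appendix F. At $\mu=(1+\rho)/2$, such broadcasts need $L\ge1/(1-\rho)$. By Theorems 1 and 3(a), the carousel needs only $L=3/4$ in a large catalog. The ratio is unbounded as $\beta s\to0$.

## VI. Conclusion

For ON-OFF demands and broadcasts that ignore the requests, periodic MDS refreshes with a short retention window attain the optimal large-catalog tradeoff between memory, bandwidth and hit ratio. Nonlinear codes, irregular schedules and coded cache contents add nothing in this limit. Our upper bound also holds for small catalogs, where we do not claim that it is tight. The exact worst-case factor in Theorem 4 remains open.

## Appendix A: Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Consider an ON period $[w,w+\Theta]$, where $\Theta$ is exponential with rate $\beta$. Since $\tau\le c\le s$, its request is a hit exactly when a refresh falls in $[w-c,w+\Theta)$. The hit ratio is therefore

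$$\mathbb E\min\{1,(c+\Theta)/P\}=(c+\xi)/P.\tag{5}$$

Hits occur at rate $\beta$ while the item is ON and cached, so this state has probability $\nu h/\beta$. At time $z\le c$ after a refresh, the item is loaded and awaiting wake-up with probability $\nu(c-z)$. At time $z\le\tau$ before a refresh, it is being retained with probability $\nu(\tau-z)$. Averaging over a period gives $r$.

Just before a refresh, the item is present exactly when it has been ON for at least $\delta$ or was requested within the last $\tau$. These events are disjoint, and their total probability is $\nu e^{-\beta\delta}/\beta+\nu\tau=1-\lambda P$. ∎

*Proof of Theorem 1.* By scaling a near-optimal choice toward zero, choose triples in $\mathcal C_i$ with $\sum r_i<b$, $\sum\lambda_i<\gamma$ and $\sum p_ih_i>h^\star-\varepsilon/2$. Each is a finite convex combination of basic triples. Split the $k$ items of type $i$ in those proportions, rounding down to multiples of $G$. Never cache the leftover items, whose fraction vanishes as $k\to\infty$.

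Divide the items assigned to each triple (1) into groups of $G$. An *epoch* of a group consists of $G$ periods. Different groups have independent uniform epoch phases. The first refresh of an epoch sends all $G$ items. Each other refresh sends

$$\min\{G,\lceil G\lambda P+G^{2/3}\rceil\}$$

parity symbols of a systematic $[2G,G]$ Reed–Solomon code, which exists when $2^F\ge2G$. The bandwidth per item is at most $\lambda+O(G^{-1/3})$, so the total is at most $k\gamma$ for large $G$.

Reserve $2G$ units for decoding, and follow the nominal rule. If a group cannot be decoded, or its update would raise the stored total above $kb-2G$, evict it and *suspend* it until its next epoch. The actual content is always a subset of the nominal content, and the two agree on groups that are not suspended.

Decoding succeeds when the missing items do not outnumber the parity symbols. By Lemma 1 and Hoeffding's inequality, an epoch contains a decoding failure with probability at most $Ge^{-2G^{1/3}}$.

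A group's occupancy can rise only at its own refreshes and requests. These times are independent of the other groups, and their expected number per epoch does not depend on $k$. At any fixed time, the nominal occupancy outside the group has mean at most $k\sum r_i$ and variance $O_G(k)$. By Chebyshev's inequality, an epoch contains an overflow with probability $O_G(1/k)$.

Thus a group is suspended at a given time with probability at most $Ge^{-2G^{1/3}}+O_G(1/k)$. Each of its items loses hits at a rate of at most $\beta_i$ times this probability. Take $G$ large, and then $k$ large. ∎

## Appendix B: Proof of Lemma 2

If $c=v$, use $(0,0,0)$. If $c=s$, use $(1,0,1)$. Otherwise $a<c<\min\{v,s\}$ and $Q(c)=0$.

For $a\le z<v$, put $\delta=\beta^{-1}\ln\frac{v-a}{v-z}$ and $\xi=(1-e^{-\beta\delta})/\beta\le\delta$. The integral in (2) equals

$$(v-a)\xi-(v-z)\delta\ \le\ (z-a)\xi=\frac{(z-a)^2}{\beta(v-a)}.\tag{6}$$

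With $z=c$ and $P=c+\delta$, the equation $Q(c)=0$ rearranges to

$$cP=\frac{a^2+c^2}2+a(s-a+\xi)+v(\delta-\xi).\tag{7}$$

By (1) with $\tau=a$, the quantity $r+a\lambda+R\nu(1-h)$ equals $\nu/\beta$ plus $\nu/P$ times the right side of (7). ∎

## Appendix C: Proof of Theorem 2

Entropies are taken over $W$ with the seed and requests fixed. Expectations average over the seed and requests. Write $W_B=(W_j)_{j\in B}$ and $u_i(t)=H(W_i\mid Z_t)$. The process $u_i$ is predictable, lies in $[0,1]$, and vanishes at hits.

Fix $a,R>0$. We first construct the tests.

**Lemma 3.** *For each item and origin $t$, there are a delay $T=T(t)\in[0,s]$ and a weight $J=J(t)\in[0,1]$, given by fixed functions of that item's demand path as seen from $t$, such that:*

1. *The item is not requested in $[t,t+T)$.*
2. $\mathbb EJ=\nu(1/\beta+c)$.
3. $\mathbb E\int_0^DJ(t)\,u(t+T(t))\,dt\le R\,\mathbb E[\text{misses of the item in }[0,D+s]]$.
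4. *Using independent extra randomness, one can construct $\sigma\in[0,T]$ with $\mathbb E[JT\phi(T)]\le a\,\mathbb E\phi(\sigma)$ for all measurable $\phi\ge0$.*

*Proof.* Requests have intensity $\beta\mathbf 1\{\text{ON}\}$. Hence, for every nonnegative predictable process $A$,

$$\mathbb E\int A(z)\,\beta\,\mathbf 1\{\text{ON at }z\}\,dz=\mathbb E\sum_{\text{requests }y}A(y).\tag{8}$$

If $v<0$, then $c=v$. Take $T=\sigma=0$ and $J=R\beta\,\mathbf 1\{\text{ON at }t\}$. Property 3 follows from (8), and the others are immediate.

Now let $v\ge0$, so that $0\le c\le\min\{v,s\}$. Define

$$n(x)=\max\big\{\min\{a,c\},\ v-(v-c)e^{\beta x}\big\},\qquad x\ge0.$$

This function is nonnegative, nonincreasing and Lipschitz, with $n(0)=c$. Almost everywhere,

$$n(x)+\frac{1-n'(x)}\beta\le R.\tag{9}$$

Indeed, equality holds on the exponential piece, and $n\le v$ on the constant piece.

Put $J=1$ if the item is ON at $t$ or wakes up by $t+c$. In that case, let $[w,y]$ be this ON period. Let $t+T$ be the first $z\in[\max\{t,w\},y]$ with $z-t\ge n(z-w)$, or $y$ if there is none. In all other cases put $J=0$ and $T=c$. Then $T\le c$, and properties 1 and 2 hold.

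For property 3, set $u$ to zero outside $[0,D+s]$ and enlarge the integral to all origins. Since $c\le s$, the origins that select a given ON period $[w,y]$ form the interval $[w-c,y]$, up to endpoints. The map $z\mapsto z-n(z-w)$ is strictly increasing from $[w,y]$ onto $[w-c,\,y-n(y-w)]$. An origin in this image is tested at its preimage, and the remaining origins are tested at $y$. Thus

$$\int_{w-c}^yu(t+T(t))\,dt=\int_w^yu(z)\big(1-n'(z-w)\big)\,dz+n(y-w)\,u(y).$$

Sum over ON periods and take expectations. By (8) and (9), the result is at most $R\,\mathbb E\sum_yu(y)$. This proves property 3.

For property 4, fix $0\le z<c$. The event $\{J=1,\,T>z\}$ occurs exactly when, at time $t+z$, the item either is OFF and wakes up by $t+c$, or has been ON for a time $x$ with $n(x)>z$. In both cases, $c\le s$ rules out an intervening request. Therefore

$$\mathbb P(J=1,\,T>z)=\nu(c-z)+\nu\int_0^\infty e^{-\beta x}\,\mathbf 1\{n(x)>z\}\,dx.\tag{10}$$

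If $c>a$, integrating over $z\in[a,c]$ gives

$$\mathbb E[J(T-a)^+]=\nu\big(Q(c)+a(s-c)\big)\le a\nu(s-c)=a\,\mathbb P(J=0).$$

If $c\le a$, the left side is zero. In either case, the measure

$$a^{-1}(z-a)^+\,\mathbb P(J=1,\,T\in dz)$$

on $[0,c]$ has mass at most $\mathbb P(J=0)$. On $\{J=0\}$, where $T=c$, we can therefore draw $\sigma\in[0,c]$ so that $\mathbb P(J=0,\,\sigma\in dz)$ dominates this measure. On $\{J=1\}$, put $\sigma=T$. Then

$$a\,\mathbb E\phi(\sigma)\ge\mathbb E\big[J\,(a+(T-a)^+)\,\phi(T)\big]\ge\mathbb E[JT\phi(T)].\qquad∎$$

We next bound the information in broadcast windows. For $B\subseteq\{1,\dots,N\}$, let

$$f_B^D(z)=\frac1D\int_0^D\mathbb E\,H(X_{[t,t+z)}\mid W_B)\,dt.$$

These functions are nondecreasing and bounded by $N$. By Helly's selection theorem, we can choose $D\to\infty$ along a sequence that attains the lower limit defining $h$ and on which every $f_B^D$ converges pointwise to some $f_B$. For $i\notin B$, put

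$$I_i(B,z)=f_B(z)-f_{B\cup\{i\}}(z).$$

This is the limiting average of $I(W_i;X_{[t,t+z)}\mid W_B)=1-H(W_i\mid X_{[t,t+z)},W_B)$. It is therefore nonnegative, nondecreasing in $B$, and zero at $z=0$. We read $I_i(B,0)/0$ as zero.

**Lemma 4.** *Order the items by numbers $\sigma_i\ge0$, breaking ties by index, and let $B_i'$ be the set of items preceding $i$. Then $\sum_iI_i(B_i',\sigma_i)/\sigma_i\le\gamma$.*

*Proof.* Each packet lies in $[t,t+z)$ for a set of origins of measure at most $z$, so $f_B(z)\le\gamma z$.

For $0\le\epsilon\le z$, apply submodularity of entropy to the windows $[t,t+z)$ and $[t+\epsilon,t+z+\epsilon)$. A shift by $\epsilon$ changes a time average by at most $N\epsilon/D$. Hence $2f_B(z)\ge f_B(z+\epsilon)+f_B(z-\epsilon)$. Being monotone, $f_B$ is concave. Since $f_B(0)=0$, the ratio $f_B(z)/z$ is nonincreasing.

If $\sigma_i>0$ and $j$ immediately follows $i$, it follows that

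$$\frac{I_i(B_i',\sigma_i)}{\sigma_i}\le\frac{f_{B_i'}(\sigma_i)}{\sigma_i}-\frac{f_{B_j'}(\sigma_j)}{\sigma_j}.$$

For the last item, omit the subtracted term. The sum telescopes to at most $\gamma$. ∎

*Proof of Theorem 2.*

**Step 1: What the cache must contain.** Fix an origin $t$ and take $(T_i,J_i)$ from Lemma 3. Order the items by $(T_i,i)$. Let $B_i$ be the set preceding $i$, and put $Y_i=(X_{[t,t+T_i)},W_{B_i})$. If $j$ follows $i$, then $Y_j$ determines $(Y_i,W_i)$. Telescoping $H(Z_t\mid Y_i)$ gives

$$|Z_t|\ge H(Z_t)\ge\sum_iI(Z_t;W_i\mid Y_i)\ge\sum_iJ_i\,I(Z_t;W_i\mid Y_i).$$

By property 1, every item requested in $[t,t+T_i)$ belongs to $B_i$. So $(Z_t,Y_i)$ determines $Z_{t+T_i}$, and

$$I(Z_t;W_i\mid Y_i)\ge1-I(W_i;X_{[t,t+T_i)}\mid W_{B_i})-u_i(t+T_i).$$

Take expectations and average over $t\in[0,D]$. The vector $(T_j,J_j)_j$ is independent of the seed, and its law does not depend on $t$. Properties 2 and 3 and bounded convergence yield

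$$b+R\Lambda(1-h)+\sum_i\mathbb E\big[J_i\,I_i(B_i,T_i)\big]\ \ge\ \sum_i\nu_i(1/\beta_i+c_i).\tag{11}$$

**Step 2: What the broadcast can supply.** Construct the $\sigma_i$ of property 4 so that the triples $(T_i,J_i,\sigma_i)$ are independent across items. Using lexicographic order, define

$$B_i(z)=\{j\ne i:(T_j,j)<(z,i)\},\qquad B_i'(z)=\{j\ne i:(\sigma_j,j)<(z,i)\}.$$

Both sets are independent of $(T_i,J_i,\sigma_i)$. Since $\sigma_j\le T_j$, we have $B_i(z)\subseteq B_i'(z)$. With $\phi_i(z)=\mathbb E\,I_i(B_i(z),z)/z$, property 4 and monotonicity in $B$ give

$$\mathbb E[J_iI_i(B_i,T_i)]=\mathbb E[J_iT_i\phi_i(T_i)]\le a\,\mathbb E\phi_i(\sigma_i)\le a\,\mathbb E\frac{I_i(B_i'(\sigma_i),\sigma_i)}{\sigma_i}.$$

By Lemma 4, the sum over $i$ is at most $a\gamma$. Substituting in (11) proves (3).

**Step 3: Identifying the bound.** Let $\mathcal K$ be the set of vectors that dominate $(\sum r_i,\sum\lambda_i,\sum\nu_i(1-h_i))$ coordinatewise for some triples in $\mathcal C_i$. It is convex, upward closed and contained in the nonnegative orthant.

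Suppose that $h$ satisfies (3) but $(b,\gamma,\Lambda(1-h))$ lies outside the closure of $\mathcal K$. Some nonnegative normal then separates this point strictly from $\mathcal K$. Since $\mathcal K$ lies in the orthant, we may perturb the normal to be positive and scale it to $(1,a,R)$. This contradicts (3) and Lemma 2.

So for every $\epsilon>0$, there are triples with $\sum r_i\le(1+\epsilon)b$, $\sum\lambda_i\le(1+\epsilon)\gamma$ and $\sum p_ih_i\ge h-\epsilon$. Dividing them by $1+\epsilon$ and letting $\epsilon\to0$ shows that $h\le h^\star$.

Finally, apply (3) to the schemes of Theorem 1 and divide by $k$. This shows that $h^\star$ itself satisfies (3). ∎

## Appendix D: Proof of Theorem 3

**Achievability.** For $0<h_0\le1$, take

$$P=\frac{s}{\sqrt{h_0^2+L^2}},\qquad c=h_0P,\qquad \tau=s-LP.$$

Then $0\le\tau\le c\le\min\{s,P\}$ and $(\tau^2+c^2)/(2P)=s(\sqrt{h_0^2+L^2}-L)$.

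For $h_0=1$, we have $\xi=0$. Since $\nu s=1-\rho$, (1) gives $h=1$, $\lambda=\nu L$ and $r=\rho+(1-\rho)(\sqrt{1+L^2}-L)$. This proves sufficiency in (a).

For (b), let $h_0=\min\{1,\sqrt{\mu^2+2\mu L}\}$. As $\beta\to\infty$, we get $h\to h_0$, $\lambda/\nu\to L$ and $r\to\sqrt{h_0^2+L^2}-L\le\mu$. Scaling the triple by a factor tending to one makes it feasible.

**Converse.** Theorem 2 gives

$$\mu+a\nu L+R\nu(1-h^\star)\ge\rho+\nu c(a,R).$$

Take $a=s(1-\cos\theta)$ with $0<\theta<\pi/2$, so that $a<s\sin\theta<s$. Then $Q(z)$ equals $(z^2-s^2\sin^2\theta)/2$ plus the nonnegative integral bounded in (6).

If $h^\star=1$, let $R\to\infty$. By (6), $c\to s\sin\theta$. Hence

$$\mu\ge\rho+(1-\rho)(\sin\theta+L\cos\theta-L),$$

and maximizing over $\theta$ completes (a).

For (b), take $R=s\sin\theta$ and let $\beta\to\infty$. Again (6) gives $c\to s\sin\theta$. So $\bar h=\limsup h^\star$ satisfies $\mu+L\ge\bar h\sin\theta+L\cos\theta$. Taking the supremum over $\theta$ gives $(\mu+L)^2\ge\bar h^2+L^2$. Also $\bar h\le1$. ∎

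## Appendix E: Proof of Theorem 4

**Part (a).** Put $K=e/(e-1)$. Call $(0,0,0)$, $(1,0,1)$ and the triples $(r,\lambda,h)$ from (4) *Poisson triples*. We claim that for every item and all $a,R>0$, some Poisson triple satisfies

$$KR\nu h-r-a\lambda\ge\nu(v-c).\tag{12}$$

If $c=v$, use $(0,0,0)$. If $s-c\le(K-1)R$, use $(1,0,1)$.

Otherwise $a<c<\min\{v,s\}$ and $Q(c)=0$. Take $P$ and $\xi$ from Lemma 2, and put $\ell=c+\xi\le R$. By (2) and (6),

$$a(K-1)\ell\le a(s-c)\le\frac{(c-a)^2}2+(c-a)\xi\le\frac{(\ell-a)^2}2 .$$

Since $a<\ell$, this gives $a\le(K-\sqrt{K^2-1})\,\ell<0.36\,\ell<\ell/e$.

Use (4) with $\lambda=1/P$ and $x=c$, and write $w=c-P(1-e^{-c/P})$. The hit ratio is $h=\mathbb E[1-e^{-(c+\Theta)/P}]$. Since $K(1-e^{-z})\ge\min\{1,z\}$, (5) implies $KPh\ge\ell$. By (7), the left side of (12) minus its right side is $\nu/P$ times

$$v(KPh-\ell)+\Big(\frac{c^2}2-Pw\Big)+\frac{(K-1)Ph-a}{\beta}-a\Big(\frac a2-\xi\Big).$$

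The first three terms are nonnegative, the third because $(K-1)Ph\ge\ell/e$. So we may assume $\xi<a/2$. Then $a<0.36(c+\xi)$ implies

$$a<0.44c,\qquad a(a/2-\xi)\le0.36(c+\xi)(0.18c-0.82\xi)<0.065c^2.$$

Let $y=c/P\le1$.

- If $y\ge1/2$, Taylor's inequality bounds the second term below by $c^2(y/6-y^2/24)\ge7c^2/96>0.065c^2$.
- If $y<1/2$, then $KPh\ge Kc(1-e^{-y})/y>1.24c$. The first term is therefore at least $c(0.24c-\xi)\ge a(a/2-\xi)$.

This proves (12). Summing it over items and using (3) for $h^\star$ gives

$$\sum_i\big(r_i+a\lambda_i+RK\nu_i(1-h_i)\big)\le b+a\gamma+R\Lambda(K-h^\star).$$

Repeat the separation argument in Step 3 of Appendix C, with third coordinate $K\sum\nu_i(1-h_i)$. For every $\epsilon>0$, it gives finite convex combinations of Poisson triples that meet both budgets and have hit ratio at least $h^\star/K-\epsilon$.

Optimize the weights of these finitely many triples. This linear program has $N$ normalization constraints and two budget constraints. An optimal basic solution has at most $N+2$ positive weights, so at most two items use more than one triple. Never cache those items. Every other item has one Poisson rate and one TTL policy, and the loss is at most $2\max_ip_i$. Let $\epsilon\to0$.

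**Part (b).** Since $\mu^2+2\mu L=1$, Theorem 3(b) gives $h^\star\to1$.

Let $\Psi(\eta)=-\ln(1-\eta)-\eta=\sum_{j\ge2}\eta^j/j$. Its square root is convex on $[0,1)$, being the Euclidean norm of the nonnegative convex functions $\eta^{j/2}/\sqrt j$. Put $\Psi_0=\Psi(2/3)=\ln3-2/3=0.4319\ldots$. The tangent to $\sqrt\Psi$ at $2/3$ gives

$$\eta\le 2/3-\Psi_0+\sqrt{\Psi_0\Psi(\eta)}.$$

In (4), take $\eta=1-e^{-\lambda x}$. Then $h\le\eta+\lambda/\beta$ and $\Psi(\eta)\le r\lambda/\nu$. Since $2/3-\Psi_0<0.235$ and $\Psi_0<4(0.765)(0.142)$, the AM–GM inequality yields

$$h\le0.235+0.765\,r+(0.142+\rho)\,\lambda/\nu.$$

This also holds for permanent caching and for listening after wake-up, and hence for randomizations. Averaging over items gives

$$h^{\rm Poi}\le0.235+0.765\mu+(0.142+\rho)L<0.6794+4\rho/3.$$

Finally, $\rho\to0$ as $\beta\to\infty$. ∎

## Appendix F: Proof of Theorem 5

Take $v>s$, and run the construction of Lemma 3 with $c=s$ and $n(x)=(v-(v-s)e^{\beta x})^+$. This function satisfies (9). The proofs of properties 1–3 and of (10) apply unchanged, so (11) holds with right side $N$.

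Pass to a subsequence on which the bandwidth spent on item $i$ converges to some $\lambda_i$, with $\sum\lambda_i\le\gamma$. The contents are independent and each packet depends on one item, so $I_i(B,z)\le\lambda_iz$. Dividing (11) by $N$ gives

$$\mu+R\nu(1-h)+\nu L\,\mathbb E[JT]\ge1.$$

By (10),

$$\mathbb E[JT]=\frac{\nu s^2}2+\nu\int_0^\infty e^{-\beta x}n(x)\,dx,$$

which tends to $\nu s^2/2$ as $R\to\infty$. Let first $h\to1$ and then $R\to\infty$. Since $\nu s=1-\rho$, we obtain $1-\mu\le L(1-\rho)^2/2$. ∎
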